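# Switch-Limited Control of Identical Kinetic Batteries Near the Chattering Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ batteries with the same kinetic battery model parameters that take turns serving a constant load. We assume that the load exceeds the total recharge rate of the idle batteries and that the capacity limit is inactive. With unlimited switching, the system runs until a time $t_c$ at which all batteries are empty. We ask how close to $t_c$ it can get with $m$ switches. For two batteries, the least shortfall is $m^{-1/2}\exp(-am+\chi\sqrt m)$ up to constant factors, with explicit $a,\chi>0$. It is achieved by driving the batteries toward their greatest possible imbalance. For $N>2$, we give a variational formula for the rate $a$ and show that the best round-robin schedules have a correction $\exp(\Theta(\sqrt m))$ to their own rate. Greedy round robin always has a strictly smaller rate. Finally, we consider the max-min residual energy problem of Wang and Cassandras with a positive recharge rate. Under an explicit balance condition on the initial states, an optimal policy for a workload $Q\uparrow t_c$ needs $a_{\rm eq}^{-1}\log(1/(t_c-Q))+O(1)$ switches, where $a_{\rm eq}<a$ is explicit.**

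***Index Terms*—Battery scheduling, chattering, kinetic battery model, lower spectral radius, optimal control, Zeno behavior.**

## I. Introduction

A nonideal battery regains available charge while it rests, so a device with several batteries runs longer if its load is moved among them. The kinetic battery model (KBM) [1] captures this effect with two linear equations and is widely used for designing such schedules. Switching heuristics are compared in [2], and schedules for a discretized KBM are computed in [3]. In [4] it is shown that a greedy rule, which switches whenever the battery in use is empty, reaches the lifetime of a single pooled battery in the limit of infinitely many switches. Since switching causes losses, the planning approach of [5] is notable for exceeding 99% of this bound in simulation with comparatively few switches. To our knowledge, the best possible tradeoff between lifetime and number of switches has not been determined.

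General results on chattering provide upper bounds for problems of this kind. Rounding a relaxed control on a grid gives an error proportional to the mesh [6]. Truncating a chattering control gives an exponentially small error in Fuller's problem [7], and rates for total variation regularization are obtained in [8]. The Zeno water-tank system [9] resembles two nearly empty batteries, but its inflows are fixed. The recovery flows of batteries depend on how they were used earlier. A controller can therefore spend switches early in order to make its later switches more effective.

Our starting point is the work of Wang and Cassandras [10], who maximize the minimum residual energy of $N$ rechargeable batteries after a workload $Q$. Their principal ("type I") optimal policies use one battery at a time and equalize the residual energies. They identify a workload $t_c$ beyond which chattering occurs. Below it, optimal policies are not unique, and they recommend choosing one with few switches. This raises the question of how few are possible as $Q$ approaches $t_c$, and of how many are due to equalization.

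In this paper, we answer these questions for batteries with identical parameters, under assumptions A1)–A3) below. We show that the attainable recovery flows at $t_c$ form an explicit polytope and that each of its points has its own geometric rate of approach to $t_c$. Equalization forces the flows toward the balanced point, which has the *worst* rate. For two batteries, and for round-robin schedules with any $N$, the best rate occurs at a vertex. A vertex can be reached only by chattering, and getting within distance $E$ of it takes on the order of $1/E$ switches. This is the source of the $\sqrt m$ term in the exponent.

Two tools come from other areas. The polytope is derived by the conservation-law argument of multiclass queueing [11], [12]. The matrices that govern the final phase are those of exhaustive fluid polling (see, e.g., [13]), and we estimate their lower spectral radius through an invariant cone, as is standard (see, e.g., [14]). All the facts we need about both are proved here.

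Section II formulates the problem. Section III establishes properties of feasible schedules. Section IV treats two batteries, then $N$ batteries, and then the problem of [10]. Section V concludes.

## II. Problem Statement

Let $S=\{1,\dots,N\}$ with $N\ge2$. As in [10], the available charge $r_i$ and the bound charge $b_i$ of battery $i$ satisfy

$$\dot r_i=-c_1u_i+k(b_i-r_i),\qquad \dot b_i=c_2h_i-k(b_i-r_i) \tag{1}$$

subject to $r_i\ge0$ and $b_i\le B$. Here $u_i,h_i\in[0,1]$ are the discharge and recharge controls, $k>0$, and $c_1>c_2\ge0$. We assume the following throughout.

A1) $(N-1)c_2<c_1$.

A2) $r_i(0)>0$ and $0\le b_i(0)-r_i(0)\le c_1/(2k)$ for all $i$.

A3) $B$ is so large that the constraint $b_i\le B$ is never active.

The bounds on $b_i-r_i$ in A2) hold in every state reached from rest without simultaneous discharge and recharge.

A *schedule* with $m$ *slots* consists of a word $w_1\cdots w_m$ over $S$ and times $0=t_0\le\dots\le t_m=L$. On $(t_{l-1},t_l)$, battery $w_l$ has $(u_i,h_i)=(1,0)$ and all others have $(u_i,h_i)=(0,1)$. Such a schedule has at most $m-1$ switches, and $L$ is its *lifetime*. It is *cyclic* (round robin) if its word repeats one permutation of $S$ periodically. A *relaxed control* is a measurable $u\ge0$ with $\sum_iu_i=1$ and $h_i=1-u_i$. Schedules and relaxed controls are *feasible* if they keep every $r_i\ge0$.

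Let $L_m$ be the supremum of the lifetimes of feasible schedules with $m$ slots, and let $L_m^{\rm cyc}$ be the same supremum over cyclic schedules. We seek their behavior as $m\to\infty$. The problem of [10] is stated in Section IV-C.

It is convenient to use the variables

$$x_i=\frac{r_i}{c_1},\qquad p_i=\frac{k(b_i-r_i)}{c_1},\qquad z_i=p_i+\eta x_i$$

where $g=kc_2/c_1$, $\eta=k-g$, and $\kappa=k+g$. Thus $p_i$ is the recovery flow. When $h_i=1-u_i$, (1) becomes

$$\dot x_i=p_i-u_i,\qquad \dot p_i=g+\eta u_i-(\eta+\kappa)p_i \tag{2}$$

$$\dot z_i=g-\kappa z_i+\kappa\eta x_i. \tag{3}$$

Assumption A1) reads $Ng<\kappa$. By A2), every relaxed control satisfies

$$0\le p_i\le\bar p:=\frac{g+\eta}{\eta+\kappa}<1. \tag{4}$$

For nonempty $A\subseteq S$, write $x_A=\sum_{i\in A}x_i$, and similarly for other vectors. If $A$ carries the whole load, then $(x_A,p_A)$ equals the solution of

$$\dot X_A=P_A-1,\qquad \dot P_A=|A|g+\eta-(\eta+\kappa)P_A \tag{5}$$

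starting at $(x_A(0),p_A(0))$. The function $P_A$ is monotone with a limit below $1$, so $X_A$ has a first zero $\tau_A$. Moreover $0<P_A(\tau_A)<1$, since $P_A(\tau_A)\ge1$ would make $X_A$ nondecreasing on $[0,\tau_A]$. In particular, this zero is simple. Set

$$t_c=\tau_S,\qquad P=P_S(t_c)\in(0,1).$$

For $N=2$, $t_c$ is the chattering threshold of [10, eq. (57)].

Below, $c$ and $C$ denote positive constants that depend only on the problem data and may change from line to line. We write $F\asymp G$ if $cG\le F\le CG$.

*Remark 1:* Sections III, IV-A, and IV-B use only (2), (4), $x_i(0)>0$, $\eta>0$, and $0\le Ng<\kappa$. They therefore also cover the nonrechargeable KBM of [3]–[5] started at rest, whose wells have relative widths $\lambda$ and $1-\lambda$. There $g=0$, $\eta=k/\lambda$, and $\kappa=k/(1-\lambda)$.

## III. Properties of Feasible Schedules

We first show that every feasible control can be continued up to $t_c$.

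*Lemma 1:* A feasible relaxed control on $[0,L]$ has $L\le t_c$ and extends to a feasible one on $[0,t_c]$. There is a feasible control with all $x_i>0$ on $[0,t_c)$. Along any feasible control on $[0,t_c]$, with $s=t_c-t$ and $\rho=p(t_c)=z(t_c)$,

$$x_S\asymp s,\qquad |x_S-(1-P)s|\le Cs^2,\qquad |p_i-\rho_i|\le Cs,\qquad \rho_i\ge c. \tag{6}$$

*Proof:* Every relaxed control has $x_S=X_S$. This gives $L\le t_c$ and the first two estimates. On $[L,t_c)$, use the feedback $u_i=x_i/X_S(t)$. The resulting linear system is cooperative, so it preserves nonnegativity of $(x_i,p_i)$ and positivity of $x_i$. By uniqueness, its sums over $i$ equal $(X_S,P_S)$, so $\sum_iu_i=1$. Taking $L=0$ gives the control with all $x_i>0$. Finally, $\dot p_i$ is bounded, and (3) gives $z_i(t)\ge z_i(0)e^{-\kappa t}$. ■

We call $\rho$ a *terminal vector* of the control on $[0,t_c]$ and of each of its initial segments. Let $Z$ be the set of all terminal vectors. To describe it, define

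$$\zeta_A(t)=\frac{|A|g}{\kappa}+\Big(P_A(\tau_A)-\frac{|A|g}{\kappa}\Big)e^{-\kappa(t-\tau_A)},\qquad t\ge\tau_A$$

and set

$$f_A=\zeta_A(t_c),\qquad \omega(t)=\kappa\eta e^{-\kappa(t_c-t)}.$$

Note that $0<\zeta_A<1$. Let $x_A^*$ equal $X_A$ up to time $\tau_A$ and zero afterward. For $A=\{i\}$ we use the subscript $i$.

*Theorem 1:* We have $\tau_A<t_c$ for $A\ne S$, and

$$Z=\{\rho:\ \rho_S=P,\ \ \rho_A\ge f_A\text{ for all nonempty }A\subsetneq S\}. \tag{7}$$

This polytope has dimension $N-1$. It is the convex hull of the *priority vectors*, one for each ordering of $S$, defined by $\rho_A=f_A$ for every initial segment $A$ of the ordering. Furthermore, every feasible control on $[0,t_c]$ satisfies

$$x_A\ge x_A^*,\qquad \rho_A-f_A=\int_0^{t_c}\omega\,(x_A-x_A^*)\,dt. \tag{8}$$

*Proof:* Take the ordering $1,\dots,N$ and let $A_j=\{1,\dots,j\}$. We construct a control in $N$ phases. In phase $j$, each battery $i<j$ is held empty by $u_i=p_i$, and battery $j$ takes the rest of the load until it is empty.

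Battery $j$ is unused before phase $j$, so it is not empty when that phase starts. The set $A_j$ carries the whole load up to the end of phase $j$. Hence this phase ends at $\tau_{A_j}$, and these times increase strictly to $t_c$. After $\tau_{A_j}$, (3) gives $u_{A_j}=z_{A_j}=\zeta_{A_j}<1$, so the next phase is well defined. The resulting control is feasible and has $x_{A_j}=x^*_{A_j}$ and $\rho_{A_j}=f_{A_j}$ for all $j$. The same construction applies to every ordering.

For an arbitrary feasible control and $t\le\tau_A$, (2) gives

$$x_A(t)-X_A(t)=\int_0^t\frac{\kappa+\eta e^{-(\eta+\kappa)(t-t')}}{\eta+\kappa}\,(1-u_A(t'))\,dt'\ge0.$$

For $t\ge\tau_A$ we have $x_A\ge0=x_A^*$. Comparing (3) with the same equation for a control that gives priority to $A$ proves (8). Thus $Z$ is contained in the right side of (7).

If $\lambda_1\ge\dots\ge\lambda_N$ and $\rho_S=P$, then

$$\lambda\cdot\rho=\lambda_NP+\sum_{j<N}(\lambda_j-\lambda_{j+1})\rho_{A_j}.$$

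So every linear functional attains its minimum over the right side of (7) at a priority vector. That set is therefore the convex hull of the priority vectors. Since $Z$ is convex and contains these vectors, (7) follows. By (8), the positive control of Lemma 1 makes every inequality in (7) strict, which gives the dimension. ■

Next we attach convergence rates to each $\rho$ in $\Delta=\{\rho>0:\rho_S=P\}$. Let $G_i(\rho)$ be the nonnegative matrix that replaces coordinate $i$ of a vector $v$ by

$$\frac1{1-\rho_i}\sum_{j\ne i}\rho_jv_j$$

and leaves the other coordinates unchanged. For a word $w$ of length $n$, put $G_w=G_{w_n}\cdots G_{w_1}$, and let $\|G_w\|$ be the largest entry of $G_w\mathbf 1$. Define

$$\mu_n(\rho)=\min_{|w|=n}\|G_w(\rho)\|,\qquad \alpha(\rho)=-\lim_{n\to\infty}\frac1n\log\mu_n(\rho).$$

Also define $\beta(\rho)=\frac1N\log\Lambda(\rho)$, where $\Lambda(\rho)$ is the root $\Lambda>1$ of

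$$\prod_{i=1}^N\big(1+\rho_i(\Lambda-1)\big)=\Lambda. \tag{9}$$

The left side of (9) is a strictly convex polynomial on $[1,\infty)$, with value $1$ and slope $P<1$ at $\Lambda=1$. Hence this root is unique and continuous in $\rho$. The left side is smaller than $\Lambda$ between $1$ and the root, and larger beyond it. Finally, let

$$\bar\rho=(P/N)\mathbf 1,\qquad a_{\rm eq}=\beta(\bar\rho).$$

*Lemma 2:* The following hold uniformly for $\rho,\rho'$ in a compact subset of $\Delta$ and for words $w$ of any length $n$.

1) The limit $\alpha(\rho)$ exists, and $e^{-n\alpha(\rho)}\le\mu_n(\rho)\le e^{-n\alpha(\rho)}/\min_i\rho_i$.

2) $\|G_w(\rho')\|\le e^{Cn|\rho-\rho'|}\|G_w(\rho)\|$. In particular, $\alpha$ is Lipschitz.

3) If $w$ is cyclic, then $\|G_w(\rho)\|\asymp e^{-n\beta(\rho)}$. Hence $\alpha\ge\beta$, and equality holds when $N=2$.

4) $\alpha(\bar\rho)=a_{\rm eq}$, and $\beta(\rho)>a_{\rm eq}$ for $\rho\ne\bar\rho$.

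*Proof:* 1) Consider the cone of vectors $v>0$ with $v_j\ge\rho\cdot v$ for all $j$. It contains $\mathbf 1$. If $v$ is in the cone and $v'=G_iv$, then $\rho\cdot v'=v_i'\le\rho\cdot v$, so $v'$ is also in the cone. It follows that $G_w\mathbf 1\ge(\min_i\rho_i)\|G_w\|\mathbf 1$. Thus $(\min_i\rho_i)\mu_n$ is supermultiplicative, while $\mu_n$ is submultiplicative. Fekete's lemma gives the limit and both bounds.

2) This follows from the entrywise inequality $G_i(\rho')\le e^{C|\rho-\rho'|}G_i(\rho)$.

3) Take the order $1,\dots,N$ and read the indices of $\rho$ and $G$ modulo $N$. Define $s_n$ for all integers $n$ by $s_0=1$ and $s_{n-1}=(1+\rho_n(\Lambda-1))s_n$. By (9), $s_{n-N}=\Lambda s_n$, so

$$s_{n-1}-s_n=\rho_n(s_{n-N}-s_n).$$

Consequently $s_n-\sum_{l=n-N+1}^n\rho_ls_l$ does not depend on $n$. It tends to zero, so it vanishes.

Let $v^{(n)}$ have the entry $s_l$ in coordinate $l$ modulo $N$, for $n-N<l\le n$. We have just shown that $v^{(n)}=G_nv^{(n-1)}$. Since $\mathbf 1\le v^{(0)}\le\Lambda\mathbf 1$, we obtain $\|G_w\|\asymp s_n\asymp\Lambda^{-n/N}$. When $N=2$, the identity $G_i^2=G_i$ reduces every word to a cyclic word that is no longer, so $\alpha=\beta$.

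4) At $\bar\rho$, the sequence above is $s_n=e^{-na_{\rm eq}}$ and satisfies

$$s_n=\frac P{N-P}(s_{n-1}+\dots+s_{n-N+1}).$$

Apply an arbitrary word to $v^{(0)}$, regarding the entries of $v^{(0)}$ as created at steps $-N+1,\dots,0$. The entry created at step $n$ is $P/(N-P)$ times a sum of $N-1$ entries created at distinct earlier steps. Since $s_l$ decreases in $l$, induction shows that this entry is at least $s_n$. Thus $\mu_n(\bar\rho)\ge s_n/\Lambda$, which gives $\alpha(\bar\rho)=a_{\rm eq}$.

If $\rho\ne\bar\rho$, the inequality of arithmetic and geometric means makes the left side of (9) smaller than the right side at $\Lambda=\Lambda(\bar\rho)$. Therefore $\Lambda(\rho)>\Lambda(\bar\rho)$. ■

Call a slot *exhaustive* if its battery is empty when it ends. By (4), an exhaustive slot of any battery can be appended to any feasible schedule. The next lemma shows that the matrices $G_w$ describe the final phase up to constant factors, however many slots it has.

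*Lemma 3:* There is $\delta_0\in(0,t_c)$ with the following property. Let $0<\delta\le\delta_0$, and consider a feasible schedule with lifetime $L\ge t_c-\delta$ and terminal vector $\rho$. Let $w$ be the word of its part after time $t_c-\delta$. Then

$$t_c-L\ge c\,\delta\,\|G_w(\rho)\|. \tag{10}$$

If all slots of that part are exhaustive, then also

$$t_c-L\le C\,\delta\,\|G_w(\rho)\|. \tag{11}$$

*Proof:* The case of an empty word is trivial, so let $w$ have length $n\ge1$. Measure time by $s=t_c-t$, and let $s_l$ be the end of the $l$th slot of $w$. Fix $d\ge\delta$. Let $v_j^{(l)}$ be the end of the last slot of battery $j$ among the first $l$ slots of $w$, or $d$ if there is none. Then $v^{(0)}=d\mathbf 1$, and $v^{(l)}$ arises from $v^{(l-1)}$ by setting coordinate $w_l$ to $s_l$. For $l\ge1$, abbreviate $v=v^{(l)}$ and $s=s_l$, and note that $s\le v_j\le d$.

To prove (10), take $d=\delta$. Battery $j$ is idle from $v_j$ to $s$, so (6) gives $x_j\ge\rho_j(v_j-s)(1-Cv_j)$ at the end of slot $l$. At the same time, $x_S\le(1-P)s(1+Cs)$. Hence, for a constant $K$ and small $\delta_0$,

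$$\sum_j\rho_j\frac{v_j-s}{1+Kv_j}\le(1-P)s. \tag{12}$$

Let $\phi(s)=s/(1+Ks)$, applied coordinatewise to vectors. Since

$$\phi(v_j)-\phi(s)=\frac{v_j-s}{(1+Kv_j)(1+Ks)},$$

inequality (12) is equivalent to $\rho\cdot\phi(v^{(l)})\le\phi(s_l)$. This in turn says that $\phi(v^{(l)})\ge G_{w_l}\phi(v^{(l-1)})$. Iterating, we obtain

$$s_n\ge\phi(s_n)\ge\rho\cdot\phi(v^{(n)})\ge(\min_i\rho_i)\,\phi(\delta)\,\|G_w\|.$$

To prove (11), take $d=C\delta$, with $C$ so large that $x_S\le\rho_j(d-\delta)$ for all $j$ after time $t_c-\delta$. Then $x_j\le\rho_j(v_j-s)(1+Cv_j)$ at the end of slot $l$. For a battery not yet used, this follows from the choice of $d$. For any other battery, it holds because that battery was empty at $v_j$.

Using $x_S\ge(1-P)s(1-Cs)$, we obtain the reverse of (12) with $K$ replaced by $-K$. Here we decrease $\delta_0$ so that $Kd\le1/2$. With $\phi(s)=s/(1-Ks)$, it follows that $\phi(v^{(l)})\le G_{w_l}\phi(v^{(l-1)})$. Thus $s_n\le\phi(s_n)\le\phi(d)\|G_w\|$. ■

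Taking $\delta=\delta_0$ in (10), we see that every feasible schedule with $m$ slots and terminal vector $\rho$ satisfies

$$t_c-L\ge c\,e^{-m\alpha(\rho)}, \tag{13}$$

with $\beta$ in place of $\alpha$ if it is cyclic. The case $L<t_c-\delta_0$ is trivial.

The last two lemmas concern the cost of choosing $\rho$. The first uses control rounding in the manner of [6].

*Lemma 4:* For all small $\delta>0$ and every $y\in Z$, there is a feasible cyclic schedule with lifetime $t_c-\delta$ and at most $C/\delta$ slots whose terminal vectors all lie within $C\delta$ of $y$. For fixed $\delta$, its word is independent of $y$ and its switching times are continuous in $y$.

*Proof:* Form an auxiliary system by lowering each $x_i(0)$ by $\sigma\delta$ and keeping $p_i(0)$. Under a common control, the two systems have the same $p$, and their values of $x_i$ differ by exactly $\sigma\delta$. The zeros $\tau_A$ are simple, so they move by $O(\sigma\delta)$. Fix the constant $\sigma>0$ so that the auxiliary threshold is at least $t_c-\delta$. The numbers $f_A$, and hence the priority vectors, move by $O(\delta)$.

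Using a triangulation of $Z$, write $y$ as a convex combination of priority vectors with weights continuous in $y$. Let $\tilde u$ be the same combination of the auxiliary priority controls. In the original system, $\tilde u$ keeps every $x_i\ge\sigma\delta$ on $[0,t_c-\delta]$ and gives $p(t_c-\delta)=y+O(\delta)$.

Divide $[0,t_c-\delta]$ into equal intervals of length $\ell$. In each of them, use batteries $1,\dots,N$ in turn, giving battery $i$ a time equal to the integral of $\tilde u_i$ over the interval. Then $|\int_0^t(u_i-\tilde u_i)|\le\ell$ for all $t$. Integration by parts in (2) shows that $x$ and $p$ change by at most $C\ell$. Taking $\ell$ to be a sufficiently small multiple of $\delta$ preserves feasibility, and (6) completes the proof. ■

The converse bound involves the constants

$$I_i=\int_{\tau_i}^{t_c}\sqrt{\omega\,\zeta_i(1-\zeta_i)}\,dt>0.$$

*Lemma 5:* There is $E_0\in(0,\delta_0]$ with the following property. Consider a feasible schedule with $m$ slots, lifetime $L$, and terminal vector $\rho$. Suppose that $E:=\rho_i-f_i\le E_0$ for some $i$. Then either $t_c-L\ge c/m$, or $E>0$ and

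$$t_c-L\ge cE\exp\big(-(m-I_i^2/E)\,\alpha(\rho)\big). \tag{14}$$

For a cyclic schedule, the same holds with $\beta$ in place of $\alpha$.

*Proof:* We first show that if $\delta\ge t_c-L$ and the part of the schedule on $[0,t_c-\delta]$ has $n$ slots, then

$$(n+1)E\ge I_i^2-C(E+\delta). \tag{15}$$

By increasing $C$, we may assume $t_c-\delta>\tau_i$. By (3) and (8),

$$\int_{\tau_i}^{t_c}\omega x_i\,dt\le E,\qquad \zeta_i\le z_i\le\zeta_i+CE\quad\text{on }[\tau_i,t_c].$$

Split $[\tau_i,t_c-\delta]$ into the maximal intervals on which $u_i$ is constant, and group these consecutively in pairs. This gives at most $(n+1)/2$ blocks. A block $J$ of length $\ell$ has an idle part of length $\ell_0$ and an active part of length $\ell_1$, one of which may be absent.

On the idle part, $\dot x_i\ge\zeta_i-\eta x_i$, and $x_i\ge0$ at its start. On the active part, $-\dot x_i\ge1-\zeta_i-CE$, and $x_i\ge0$ at its end. The functions $\omega$, $\zeta_i$, and $1-\zeta_i$ are Lipschitz and bounded away from zero. Let $\omega_J$ and $\zeta_J$ be the values of $\omega$ and $\zeta_i$ at the start of $J$. For small $E_0$, we obtain

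$$\begin{aligned}E_J:=\int_J\omega x_i\,dt&\ge\tfrac12e^{-C(\ell+E)}\omega_J\big(\zeta_J\ell_0^2+(1-\zeta_J)\ell_1^2\big)\\&\ge\tfrac12e^{-C(\ell+E)}\omega_J\,\zeta_J(1-\zeta_J)\,\ell^2\end{aligned}$$

where the last step is the Cauchy–Schwarz inequality. Since $\ell\le t_c$, this gives $\ell\le C\sqrt{E_J}$. It then also gives

$$Y_J:=\int_J\sqrt{\omega\zeta_i(1-\zeta_i)}\,dt\le e^{C(\ell+E)}\sqrt{2E_J}\le(1+CE)\sqrt{2E_J}+CE_J.$$

Summing over the blocks and applying the Cauchy–Schwarz inequality again, we get

$$I_i-C\delta\le(1+CE)\sqrt{(n+1)E}+CE,$$

which proves (15).

Now put $\varepsilon=t_c-L$. If $\varepsilon\ge E$, then (15) with $\delta=\varepsilon$ gives $(m+C)\varepsilon\ge I_i^2$. If $\varepsilon<E$, take $\delta=E$ and let $n$ be the number of slots that begin before $t_c-E$. By (15), $n\ge I_i^2/E-C$. The part after $t_c-E$ has $m-n+1$ slots, so (10) and Lemma 2 give (14). ■

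## IV. Optimal Switching Solution

### A. Solution of the $N=2$ Case

For two batteries, (9) and Lemma 2 give

$$\alpha(\rho)=\beta(\rho)=\frac12\log\frac{(1-\rho_1)(1-\rho_2)}{\rho_1\rho_2}=\frac12\log\Big(1+\frac{1-P}{\rho_1\rho_2}\Big). \tag{16}$$

Let $q=\min(f_1,f_2)$ and $q'=P-q$. Since $Z$ has dimension one, $f_1+f_2<P$, and hence $q<q'<1-q$. We can therefore define the positive constants

$$a=\frac12\log\frac{(1-q)(1-q')}{qq'},\qquad D=\frac1{2q(1-q)}-\frac1{2q'(1-q')}$$

$$I=\min\{I_i:f_i=q\},\qquad \chi=2I\sqrt{aD}.$$

*Theorem 2:* Let $N=2$ and assume A1)–A3). Then, as $m\to\infty$,

$$t_c-L_m\asymp m^{-1/2}\exp\big(-am+\chi\sqrt m\big). \tag{17}$$

*Proof:* By (16), $\alpha$ is a strictly decreasing function of $\min(\rho_1,\rho_2)$. Its maximum on the segment $Z$ is therefore $a$, attained exactly at those endpoints where $\rho_i=f_i=q$ for some $i$. Near such an endpoint, with $E=\rho_i-q$,

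$$\alpha(\rho)=a-DE+O(E^2). \tag{18}$$

*Lower bound.* Consider a feasible schedule with $m$ slots and terminal vector $\rho$, and put $\varepsilon=t_c-L$. If $\rho_i-q>E_0$ for every $i$ with $f_i=q$, then $\alpha(\rho)\le a-c$, and (13) gives more than is needed. The same is true if $\varepsilon\ge c/m$. In the remaining case, Lemma 5 and (18) give

$$\log\frac1\varepsilon\le am-\frac{aI^2}E-DmE+CmE^2+\log\frac1E+C.$$

Write $E=\xi I\sqrt{a/(Dm)}$. The right side is at most $am-\chi\sqrt m+\frac12\log m+C+R$, where

$$R=-\tfrac12\chi\sqrt m\,(\xi+\xi^{-1}-2)+CmE^2-\log\xi.$$

It remains to bound $R$ from above for large $m$.

If $\xi\le4$, then $mE^2\le C$ and $-\log\xi\le(\xi+\xi^{-1}-2)+1$, so $R\le C$. If $\xi\ge4$ and $E_0$ was chosen small enough, then

$$CmE^2\le\tfrac12DmE=\tfrac14\chi\sqrt m\,\xi\le\tfrac12\chi\sqrt m\,(\xi-2),$$

so $R\le0$.

*Upper bound.* Label the batteries so that $f_1=q$ and $I_1=I$. Let $\nu$ be a large integer and put $\delta=K/\nu$, where the constant $K$ is chosen below.

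First use battery 1 until it is empty at $\tau_1$. Next divide $[\tau_1,t_c-\delta]$ into $\nu$ intervals $J$ on which

$$Y_J=\int_J\sqrt{\omega\zeta_1(1-\zeta_1)}\,dt$$

takes the same value. Then $Y_J\le I/\nu$ and $|J|\le C/\nu$, with $C$ independent of $K$. In each $J$, use battery 2 and then battery 1, switching so that $x_1=0$ at the end of $J$. Such a switching time exists by (4) and the intermediate value theorem.

On these intervals $0\le x_1\le C/\nu$. By (6), $x_2=x_S-x_1\ge c\delta-C/\nu$, which is nonnegative for a sufficiently large fixed $K$. The schedule is therefore feasible. Complete it with $m-2\nu-1$ alternating exhaustive slots.

By (3), $p_1=\zeta_1+O(1/\nu)$ on $[\tau_1,t_c-\delta]$. Thus, on each $J$, $x_1$ rises from zero with slope $\zeta_J+O(1/\nu)$ and returns to zero with slope $\zeta_J-1+O(1/\nu)$. Hence

$$\int_J\omega x_1\,dt=\tfrac12Y_J^2\,(1+O(1/\nu)).$$

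The interval $[0,\tau_1]$ contributes nothing to (8), and $[t_c-\delta,t_c]$ contributes $O(\delta^2)$. So any terminal vector of the schedule has $E=\rho_1-q\le I^2/(2\nu)+C/\nu^2$. By (11), Lemma 2, and (18),

$$t_c-L\le\frac C\nu\exp\Big(-am+2a\nu+\frac{DI^2m}{2\nu}+\frac{Cm}{\nu^2}\Big).$$

The choice $\nu=\lceil\frac12I\sqrt{Dm/a}\,\rceil$ gives (17). ■

*Remark 2:* The schedule in the proof spends about $I\sqrt{Dm/a}$ switches keeping one battery almost empty while the other still has charge. None of these switches is forced by the load at the time it is made. Their purpose is to lower the final recovery flow of the first battery, which by (16) makes every later switch more effective.

### B. Solution of the $N>2$ Case

For any $N\ge2$, define

$$a=\max_{\rho\in Z}\alpha(\rho),\qquad a_{\rm cyc}=\max\{\beta(y):y\text{ is a priority vector}\}.$$

This agrees with the previous definition of $a$ when $N=2$. The rate $a_{\rm cyc}$ is found by solving (9) at no more than $N!$ points, and parts 1) and 2) of Lemma 2 allow $a$ to be computed to any accuracy. Since some priority vector differs from $\bar\rho$, Lemma 2 gives

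$$a_{\rm eq}<a_{\rm cyc}\le a. \tag{19}$$

We call a cyclic schedule *greedy* if all its slots are exhaustive.

*Theorem 3:* Let $N\ge2$ and assume A1)–A3). For all large $m$,

$$c\,e^{-am}\le t_c-L_m\le e^{-am+C\sqrt m} \tag{20}$$

$$e^{-a_{\rm cyc}m+c\sqrt m}\le t_c-L_m^{\rm cyc}\le e^{-a_{\rm cyc}m+C\sqrt m}. \tag{21}$$

For each cyclic order and starting battery, there is $a_{\rm gr}<a_{\rm cyc}$ such that the greedy schedule with $m$ slots has $t_c-L\asymp e^{-a_{\rm gr}m}$.

*Proof:* The lower bound in (20) follows from (13). For the upper bound, let $y\in Z$ maximize $\alpha$ and apply Lemma 4 with $\delta=m^{-1/2}$. Use the remaining $n\ge m-C\sqrt m$ slots exhaustively, following a word $w$ that attains $\mu_n(y)$. Any resulting terminal vector $\rho$ is within $C\delta$ of $y$. By (11) and Lemma 2,

$$t_c-L\le C\|G_w(\rho)\|\le Ce^{Cn\delta}e^{-an}\le e^{-am+C\sqrt m}.$$

The upper bound in (21) follows in the same way, by taking a priority vector $y$ that maximizes $\beta$ and continuing in cyclic order.

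For the remaining claims, we show that

$$\beta(\rho)\le a_{\rm cyc}-c\min_i(\rho_i-f_i),\qquad\rho\in Z. \tag{22}$$

Let $\Lambda_*=e^{Na_{\rm cyc}}$ and

$$H(\rho)=\sum_i\log\big(1+\rho_i(\Lambda_*-1)\big)-\log\Lambda_*.$$

Then $H(\rho)\ge0$ if and only if $\Lambda(\rho)\le\Lambda_*$. In particular, $H\ge0$ at the priority vectors. Write $\rho=\sum_j\lambda_jy^j$ as a convex combination of the distinct priority vectors, labeled so that $\lambda_1$ is largest. Since $H$ is strongly concave on $Z$,

$$H(\rho)\ge c\sum_{j<l}\lambda_j\lambda_l|y^j-y^l|^2\ge c(1-\lambda_1)\ge c|\rho-y^1|.$$

Moreover, $|\rho-y^1|\ge\min_i(\rho_i-f_i)$, because $y^1_i=f_i$ for some $i$. On the other hand, $H(\rho)$ would vanish if $\Lambda_*$ were replaced by $\Lambda(\rho)$, so $H(\rho)\le C(a_{\rm cyc}-\beta(\rho))$. This proves (22).

Now consider a feasible cyclic schedule with $m$ slots, and put $\varepsilon=t_c-L$ and $E=\min_i(\rho_i-f_i)$. If $E>E_0$, then (13) and (22) give the lower bound in (21). Otherwise, Lemma 5, (22), and $\beta\ge a_{\rm eq}>0$ show that either $\varepsilon\ge c/m$ or

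$$\log\frac1\varepsilon\le a_{\rm cyc}m-cmE-\frac cE+\log\frac1E+C\le a_{\rm cyc}m-c\sqrt m+C.$$

This completes the proof of (21).

Finally, continue a greedy schedule indefinitely. At the limit of its switching times every $x_i$ vanishes, so this limit is $t_c$. Let $\rho$ be the terminal vector of the resulting control. By Lemmas 2 and 3, its first $m$ slots have $t_c-L\asymp e^{-\beta(\rho)m}$. If $\rho_i=f_i$ for some $i$, Lemma 5 would give $t_c-L\ge c/m$, a contradiction. Hence $a_{\rm gr}:=\beta(\rho)<a_{\rm cyc}$ by (22). ■

### C. Solution With Equal Residual Energies

We now return to the problem of [10]. Assume $c_2>0$ and fix $T>t_c$, on which the constants may now depend. For $Q<t_c$, the problem is to maximize $\min_ir_i(T)$ subject to (1) and

$$r_i\ge0,\qquad u_i,h_i\in[0,1],\qquad u_ih_i=0,\qquad u_S\le1,\qquad\int_0^Tu_S\,dt=Q.$$

Following [10], a *type I policy* is a feasible schedule with lifetime $Q$, followed by recharging of all batteries at full rate, for which the values $r_i(T)$ are equal. Let $M(Q)$ be the least number of slots in such a policy, with $M(Q)=\infty$ if there is none.

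When $M(Q)$ is finite, $M(Q)-1$ is the least number of switches between batteries in *any* optimal policy. This follows from the aggregation argument of [10]. Indeed, (1) gives

$$r_S(T)=\text{const}+\frac12\int_0^T\Big[c_2\big(1-e^{2k(t-T)}\big)h_S-c_1\big(1+e^{2k(t-T)}\big)u_S\Big]dt.$$

We have $h_S\le N-u_S$, with equality only if each $(u_i,h_i)$ is $(1,0)$ or $(0,1)$. After substituting this bound, the weight of $-u_S$ is $c_1+c_2+(c_1-c_2)e^{2k(t-T)}$, which increases strictly in $t$. A type I policy therefore maximizes $r_S(T)$, and hence also $\min_ir_i(T)$. Any other optimal policy must attain the same sum with equal residual energies. It thus has the same form almost everywhere, except that it may switch infinitely often.

*Theorem 4:* Assume A1)–A3), $c_2>0$, and $T>t_c$.

1) If $f_A>|A|P/N$ for some $A$, then $M(Q)=\infty$ for all $Q$ sufficiently close to $t_c$.

2) If $f_A<|A|P/N$ for all nonempty $A\subsetneq S$, then

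$$M(Q)=\frac1{a_{\rm eq}}\log\frac1{t_c-Q}+O(1)\qquad\text{as }Q\uparrow t_c. \tag{23}$$

The condition in 2) holds whenever all batteries have the same initial state.

*Proof:* Put $\varepsilon=t_c-Q$ and $\theta=(1-e^{-2k(T-Q)})/(2k)\ge c$. Solving (2) on $[Q,T]$ with $u=0$ shows that the residual energies are equal if and only if $x_i(Q)+\theta p_i(Q)$ is independent of $i$.

Let $F$ be the orthogonal projection of $p(Q)+x(Q)/\theta$ onto the hyperplane $\{\rho_S=P\}$. A feasible schedule with lifetime $Q$ then gives a type I policy exactly when $F=\bar\rho$. By (6), each of its terminal vectors satisfies

$$|F-\rho|\le C\varepsilon. \tag{24}$$

In case 1), $\bar\rho$ has positive distance from $Z$ by Theorem 1, so (24) proves the claim.

In case 2), a type I policy with $M$ slots has $|\rho-\bar\rho|\le C\varepsilon$. By (13) and Lemma 2,

$$\varepsilon\ge c\exp\big(-M(a_{\rm eq}+C\varepsilon)\big).$$

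Since $\varepsilon\log(1/\varepsilon)$ is bounded, this gives the lower bound in (23).

For the upper bound, Theorem 1 shows that $Z$ contains a closed ball $\mathcal B$ of the hyperplane, with center $\bar\rho$ and some radius $R_0>0$. Fix $\delta\le\delta_0$ so small that the error in Lemma 4 is at most $R_0/2$, and let $\varepsilon<\delta$. For $y\in\mathcal B$, follow the schedule of Lemma 4, continue with cyclic exhaustive slots, and stop at time $Q$.

By (11) and Lemma 2, the $n$th exhaustive slot would end within $Ce^{-na_{\rm eq}}$ of $t_c$. Since $\delta$ is fixed, time $Q$ is reached with at most $a_{\rm eq}^{-1}\log(1/\varepsilon)+C$ slots in total, uniformly in $y$.

By (4), the charge of the battery in use decreases at a rate of at least $1-\bar p$. The end of each exhaustive slot therefore depends continuously on $y$, and so does $F=F(y)$. By (24), $|F(y)-y|\le R_0/2+C\varepsilon\le R_0$ for small $\varepsilon$. The continuous map $y\mapsto\bar\rho+y-F(y)$ thus sends $\mathcal B$ into itself. Brouwer's theorem gives a point with $F(y)=\bar\rho$, and the corresponding policy is of type I.

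Finally, if the initial states are equal, the positive control of Lemma 1 treats all batteries alike and has terminal vector $\bar\rho$. By (8), it makes all inequalities in (7) strict. ■

*Remark 3:* By (20), merely sustaining the load until time $Q$ takes $(a^{-1}+o(1))\log(1/(t_c-Q))$ slots. In case 2), equalization therefore multiplies the number of switches asymptotically by $a/a_{\rm eq}$, which exceeds one by (19).

This factor can be close to one. The data of [10, Fig. 3], with the capacity limit removed, give $t_c\approx8.526$, $a\approx1.444$, and $a_{\rm eq}\approx1.442$. It can also be arbitrarily large. Take $N=2$ and $c_2=0$, with both batteries at rest and $x_i(0)=x_0$. As $kx_0\to\infty$, (5) gives $P\to1/2$ and $q\sim\frac12e^{-2kx_0}$, so that

$$a=kx_0+\tfrac12\log2+o(1),\qquad a_{\rm eq}\to\log3.$$

Both rates are continuous in $c_2$, so the factor is also unbounded over instances with $c_2>0$.

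## V. Conclusion

Under A1)–A3), we determined the exponential rate at which identical kinetic batteries serving a constant load can approach their pooled lifetime as the number of switches grows. For two batteries, we found the shortfall up to constant factors. The rate depends on the final recovery flows, and equal flows give the slowest one. Equalizing residual energies, which solves the max-min problem of [10], thus has a cost in switches. We obtained the required number of switches up to an additive constant under an explicit balance condition.

Several questions remain open. For $N>2$ and unrestricted visiting orders, we have not shown that the $\sqrt m$ term in (20) is necessary, or that $\alpha$ is maximized at a priority vector. Theorem 4 does not cover the case in which $\bar\rho$ lies on the relative boundary of $Z$. Our estimates are asymptotic and do not identify the best schedule for a given small $m$. An active capacity limit or nonidentical parameters would need further ideas, since the total available charge would then depend on the schedule.
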